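# Exact Conditions on the Weights and Relaxation Parameters in Block-Iterative Methods for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the block-iterative method for finitely many quasi-nonexpansive operators on a real Hilbert space that satisfy the demi-closedness principle and have a common fixed point. Cegielski proved its weak convergence for relaxation parameters bounded away from 0 and 1, positive weights bounded away from 0, and an intermittent control. We drop all three restrictions. For arbitrary positive relaxation parameters and arbitrary convex weights, we give a necessary and sufficient condition for weak convergence to a common fixed point for all such families and all starting points. The condition is unchanged if only continuous operators are considered, and it also applies to the consistent split common fixed point problem. It admits many schemes with unrelaxed steps or with weights that vanish at different rates.

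## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set that a given linear operator maps into a second closed convex set. Byrne [2] solved it by the $CQ$-method. Censor and Segal [3] replaced the two sets by common fixed point sets of two families of operators, which gives the split common fixed point problem (SCFPP).

Cegielski [4] showed that many methods for these problems are instances of one block-iterative procedure. He proved its weak convergence for quasi-nonexpansive operators satisfying the demi-closedness principle [4, Theorem 5.1 and Corollary 5.1]. His theorem restricts the relaxation parameters, the sizes of the positive weights, and the order in which the operators are used.

In this paper we determine all choices of these parameters for which the conclusion of that theorem holds. The answer, Theorem 5.1 below, consists of four conditions. Two concern the convergence or divergence of a series. The other two forbid certain arrangements of steps, in which the iterate can travel at little cost while some operators have almost no influence on it. The conditions are necessary for the class of problems as a whole; an individual problem may need less.

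The relaxation parameters, the weights and the control cannot be analyzed separately. For two operators and relaxation parameters bounded away from 1, it suffices that both operators receive infinite total step size. Once unrelaxed steps are allowed, even a scheme of period four can fail, although it applies each of the two operators with relaxation $1/2$ in every period. For a single operator we obtain an explicit criterion, which is strictly stronger than the classical condition $\sum_k\mu_k(1-\mu_k)=\infty$ for nonexpansive operators.

Section 2 collects basic facts. Section 3 reviews earlier results and introduces the quantities used in our conditions. Section 4 contains the estimates and constructions needed for the main theorem, which is proved in Sect. 5. Section 6 evaluates the conditions for several classes of methods.

## 2 Preliminaries

All Hilbert spaces are real. An operator $U:\mathcal H\to\mathcal H$ with $\operatorname{Fix}U\ne\emptyset$ is *quasi-nonexpansive* (QNE) if $\|Ux-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}U$. Its fixed point set is then closed and convex [5, Chap. 2]. It satisfies the *demi-closedness* (DC) *principle* if $v^n\rightharpoonup v$ and $\|Uv^n-v^n\|\to0$ imply $v\in\operatorname{Fix}U$.

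For weights $a_j\ge0$ with sum 1 and vectors $v_j$ with mean $\bar v=\sum_ja_jv_j$, we use the identities

$$
\operatorname{Var}(v):=\sum_ja_j\|v_j-\bar v\|^2=\sum_ja_j\|v_j\|^2-\|\bar v\|^2=\frac12\sum_{j,j'}a_ja_{j'}\|v_j-v_{j'}\|^2. \tag{1}
$$

The following result is the case $\alpha=0$ of [4, Lemma 4.1].

**Lemma 2.1** *Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Let $T:\mathcal H_2\to\mathcal H_2$ be QNE and satisfy the DC principle, with $A^{-1}(\operatorname{Fix}T)\neq\emptyset$. Then $V:=\mathrm{Id}+\|A\|^{-2}A^*(T-\mathrm{Id})A$ is QNE and satisfies the DC principle, and $\operatorname{Fix}V=A^{-1}(\operatorname{Fix}T)$.*

## 3 Block-Iterative Methods and Their Parameters

Let $L:=\{1,\dots,m\}$. We study the method

$$
x^{k+1}=x^k+\mu_k\Big(\sum_{i\in L}\omega_i^kU_ix^k-x^k\Big),\qquad k\ge0, \tag{2}
$$

where $\mu_k>0$, $\omega_i^k\ge0$ and $\sum_i\omega_i^k=1$.

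**Definition 3.1** The parameters $(\mu_k,\omega_i^k)$ are *universal* if the following holds in every Hilbert space. Whenever $U_1,\dots,U_m$ are QNE, satisfy the DC principle and have a common fixed point, every sequence generated by (2) converges weakly to a common fixed point.

By [4, Theorem 5.1], the parameters are universal if $\mu_k\in[\varepsilon,1-\varepsilon]$, all positive weights exceed some $\delta>0$, and each index has positive weight at least once in any $s$ consecutive steps. The last property is the intermittent control of Bauschke and Borwein [6]. Later work extended the theorem to string averaging, to operators that vary with $k$, and to countable families [7–9], while keeping bounded waiting times and uniform bounds on the parameters.

Weaker assumptions are known in special settings.

- In Euclidean spaces, Aharoni and Censor [10] needed only $\sum_k\omega_i^k=\infty$ for projections with relaxations in a compact range; see [11] for cutters. Szwarc [12] gave sufficient conditions that allow small weights for relaxed projections in Hilbert space.
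- For one nonexpansive operator and $\mu_k\le1$, the condition $\sum_k\mu_k(1-\mu_k)=\infty$ suffices [13, 14].
- Unrestricted products converge weakly for finitely many orthogonal projections [15] and for three metric projections [16]. Quasi-cyclic and unrestricted orders were also studied in [17, 18]. The case of finitely many metric projections is listed as open in [19]; we do not address it.

We know of no published condition on all parameters of (2) that is both necessary and sufficient.

To state our condition, put $\nu_k:=\min\{\mu_k,1\}$ and, for $i\in L$ and $M\subseteq L$,

$$
a_i^k:=\nu_k\omega_i^k,\qquad a_0^k:=1-\nu_k,\qquad a_M^k:=\sum_{i\in M}a_i^k,\qquad b_i^k:=\min\{a_i^k,a_0^k\}.
$$

For a finite interval $I$ of integers, define

$$
B_i(I):=\sum_{k\in I}b_i^k,\qquad G_M(I):=\sum_{k\in I}\frac{a_M^k}{1-a_M^k}\in[0,\infty].
$$

Roughly, $B_i(I)$ measures how strongly the steps in $I$ force the iterate towards $\operatorname{Fix}U_i$, and $G_M(I)$ measures how cheaply the operators indexed by $M$ can move it. Note that $G_M$ increases with $M$.

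**Definition 3.2** A *pattern* is a sequence $(M_0,D_1,M_1,D_2,M_2,\dots)$ of nonempty subsets of $L$ that is infinite or ends with some $M_n$, $n\ge1$.

A finite pattern *occurs* if for every $N\geq1$ there are intervals $I_0<I_1<\dots<I_n$ in $[N,\infty)$ such that

$$
G_{M_l}(I_l)\ge N\quad(0\le l\le n),\qquad B_i(J_l)\le 1/N\quad(i\in D_l,\ 1\le l\le n).
$$

Here $J_l$ is the smallest interval containing $I_{l-1}\cup I_l$.

An infinite pattern *occurs* if all its finite initial patterns occur. It is *recurrent* if each $D_l$ contains $M_n$ for infinitely many $n$.

Our conditions are the following.

- **(C1)** $\sum_k\max\{\mu_k-1,0\}<\infty$.
- **(C2)** $\sum_kb_i^k=\infty$ for every $i\in L$.
- **(C3)** No pattern of the form $(L,D,D)$ occurs.
- **(C4)** No recurrent pattern occurs.

## 4 Properties of the Iterates and Construction of Operators

**Lemma 4.1** *Assume (C1). Let $U_i$, $i\in L$, be QNE with the common fixed point $0$, and let $x^k$ be generated by (2). Then $\{x^k\}$ is bounded, and:*

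(i) *$\sum_kb_i^k\|U_ix^k-x^k\|^2<\infty$ for each $i\in L$.*

(ii) *Let $D\subseteq L$, let $p\in\operatorname{Fix}U_i$ for all $i\in L\setminus D$, and let $K<\infty$. There are $\eta_s\to0$ such that $\langle x^t-x^s,p\rangle\ge-\eta_s$ whenever $s\le t$ and $G_D([s,t))\le K$.*

*Proof* Fix $k$ and omit it from the weights. Put $u_0:=x^k$, $u_j:=U_jx^k$ for $j\in L$, $\bar u:=\sum_{j=0}^ma_ju_j$ and $e^k:=x^{k+1}-\bar u$. Then $\|\bar u\|\le\|x^k\|$ and $\|e^k\|\le2(\mu_k-\nu_k)\|x^k\|$. By (C1), $\{x^k\}$ is bounded and $\sum_k\|e^k\|<\infty$. Hence the nonnegative numbers

$$
\delta_k:=\|x^k\|^2-\|\bar u\|^2=\sum_ja_j\big(\|x^k\|^2-\|u_j\|^2\big)+\operatorname{Var}(u)
$$

are summable. Part (i) follows from

$$
\delta_k\ge a_0\|u_0-\bar u\|^2+a_i\|u_i-\bar u\|^2\ge\tfrac12b_i\|u_i-u_0\|^2 .
$$

For $j\notin D$, including $j=0$, the inequality $\|u_j-p\|\le\|x^k-p\|$ gives $2\langle u_j-x^k,p\rangle\ge\|u_j\|^2-\|x^k\|^2$. Moreover,

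$$
(1-a_D)(\bar u-x^k)=\sum_{j\notin D}a_j(u_j-x^k)+\sum_{j\in D}a_j(u_j-\bar u).
$$

Thus $(1-a_D)\langle\bar u-x^k,p\rangle\ge-\delta_k/2-\|p\|\sqrt{a_D\delta_k}$.

If $G_D([s,t))\le K$, then $(1-a_D^k)^{-1}\le1+K$ on $[s,t)$ and $\sum_{s\le k<t}a_D^k\le K$. By the Cauchy–Schwarz inequality, (ii) holds with

$$
\eta_s:=(1+K)\Big(\tfrac12\sum_{k\ge s}\delta_k+\|p\|\Big(K\sum_{k\ge s}\delta_k\Big)^{1/2}\Big)+\|p\|\sum_{k\ge s}\|e^k\|. \qquad\square
$$

The next lemma turns a prescribed sequence into the first component of an orbit of (2).

**Lemma 4.2** *Let $\mu_k\le1$ and $\sum_k\mu_k=\infty$. Let $C_1,\dots,C_m$ be bounded closed convex sets containing $0$ in a separable Hilbert space $\mathcal H_0$, and put $\sigma_j(d):=\sup_{p\in C_j}\langle-d,p\rangle$. Suppose that possibly empty sets $M^k,D^k\subseteq L$ and bounded sequences $y^k,d^k\in\mathcal H_0$ satisfy $y^{k+1}=y^k+a^k_{M^k}d^k$ and*

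(a) $\sum_ka^k_{M^k}(1-a^k_{M^k})\|d^k\|^2<\infty$,

(b) $\sum_k\sum_{j\in M^k}a_j^k\sigma_j(d^k)<\infty$,

(c) $\sum_k\sum_{j\in D^k}b_j^k<\infty$,

(d) *if $k_n\to\infty$, $j\notin D^{k_n}$ and $y^{k_n}\rightharpoonup y$, then $y\in C_j$.*

*Then there are continuous QNE operators $U_j$ on $\mathcal H_0\oplus\ell_2$ that satisfy the DC principle and have $\operatorname{Fix}U_j=C_j\times\{0\}$, for which (2) has an orbit $x^k=(y^k,z^k)$ with $z^k\rightharpoonup0$ and $\|x^k\|$ strictly decreasing.*

*Proof* After replacing finitely many $D^k$ by $\emptyset$, we may assume that the sum in (c) is at most $1/32$. Put $\varepsilon_k:=\frac1{10}(1+\sum_{l\le k}\mu_l)^{-1}$. Then $\sum_k\mu_k\varepsilon_k=\infty$ and $\sum_k\mu_k\varepsilon_k^2\le1/100$. Moving along the quarter circles that join consecutive basis vectors of $\ell_2$, we find unit vectors $\xi^k\rightharpoonup0$ with $\|\xi^{k+1}-\xi^k\|\le\mu_k\varepsilon_k$.

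Let $\Phi^k:=L$ if $a_j^k>a_0^k$ for some $j\in D^k$, and $\Phi^k:=D^k$ otherwise. In both cases

$$
D^k\subseteq\Phi^k,\qquad a^k_{\Phi^k}(1-a^k_{\Phi^k})\le\sum_{j\in D^k}b_j^k. \tag{3}
$$

*The orbit.* Let $\Lambda:=\sup_k(\|y^k\|+\|d^k\|)$, and let $R\ge4\Lambda$ be large. We define real numbers $r_k$ such that $E_k:=\|y^k\|^2+r_k^2$ decreases from $E_0=R^2$ and stays at least $3R^2/4$.

At step $k$, let $d_j:=d^k$ for $j\in M^k$, and $d_j:=0$ for the other $j\in\{0,\dots,m\}$. Put $g_0:=0$ and $g_j:=2\sigma_j(d_j)+3R^2\varepsilon_k^2$ for $j\in L$. For large $R$ we have $g_j\le R^2/8$, uniformly in $k$. Define $\alpha_j$ by

$$
\alpha_j^2=E_k-\|y^k+d_j\|^2-g_j,
$$

with the sign of $r_k$ if $j\notin\Phi^k$ and the opposite sign if $j\in\Phi^k$. Then $\alpha_0=r_k$ and $R/2\le|\alpha_j|\le R$. Set $r_{k+1}:=\sum_{j=0}^ma_j\alpha_j$. By (1),

$$
E_k-E_{k+1}=\sum_ja_jg_j+\operatorname{Var}(d)+\operatorname{Var}(\alpha)>0.
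$$

If $\alpha_j$ and $\alpha_{j'}$ have the same sign, then $|\alpha_j-\alpha_{j'}|\le(2\Lambda\|d_j-d_{j'}\|+g_j+g_{j'})/R$. Otherwise $|\alpha_j-\alpha_{j'}|\le2R$. The last expression in (1), together with (3), now gives

$$
\operatorname{Var}(\alpha)\le\operatorname{Var}(d)+\sum_ja_jg_j+4R^2\sum_{j\in D^k}b_j^k .
$$

Let $S_a$ and $S_b$ be the sums in (a) and (b). Since $\operatorname{Var}(d)$ is the $k$th term of $S_a$, the total decrease of $E_k$ is at most $2S_a+4S_b+(\frac6{100}+\frac18)R^2$. This is at most $R^2/4$ for large $R$, so the recursion is well defined.

Put

$$
x^k:=(y^k,r_k\xi^k),\qquad h^k:=\frac{r_{k+1}}{\mu_k}(\xi^{k+1}-\xi^k),\qquad u_j^k:=(y^k+d_j,\ \alpha_j\xi^k+h^k)\quad(j\in L).
$$

Then $x^{k+1}=a_0x^k+\sum_{j\in L}a_ju_j^k$. We have $\|h^k\|\le R\varepsilon_k$ and $2|\langle\xi^k,h^k\rangle|\le R\varepsilon_k^2$, so $\|u_j^k\|^2\le E_k-2\sigma_j(d_j)-R^2\varepsilon_k^2$. Identifying $C_j$ with $C_j\times\{0\}$, we obtain

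$$
\|u_j^k-p\|^2\le\|x^k-p\|^2-R^2\varepsilon_k^2\qquad(p\in C_j). \tag{4}
$$

*The operators.* The points $x^k$ are distinct. They have no strong cluster point, since $|r_k|\ge R/2$ and $\xi^k\rightharpoonup0$. Choose disjoint closed balls $\Omega_k$ centered at $x^k$, with radii at most $R/4$ and tending to $0$. Since the $C_j$ are bounded, we can make the balls so small that (4) holds with any $x\in\Omega_k$ in place of $x^k$ and with half the margin.

Let $\theta_k:\mathcal H_0\oplus\ell_2\to[0,1]$ be continuous, vanish outside $\Omega_k$, and equal 1 at $x^k$. With $P_j$ the metric projection onto $C_j$, define

$$
U_jx:=P_jx+\sum_k\theta_k(x)(u_j^k-P_jx).
$$

The family of balls is locally finite, so $U_j$ is continuous. Also $U_jx^k=u_j^k$, so $\{x^k\}$ is an orbit of (2).

Outside the balls, $U_j=P_j$. On $\Omega_k$ we have $\|x-P_jx\|\ge R/4$. By convexity there is therefore $c_k>0$ with $\|U_jx-p\|^2\le\|x-p\|^2-c_k$ for $x\in\Omega_k$ and $p\in C_j$. Thus $U_j$ is QNE, $\operatorname{Fix}U_j=C_j$, and $\|U_jx-x\|$ is bounded away from zero on each ball.

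Suppose that $j\in D^k$ and $x\in\Omega_k$. Both $u_j^k-x$ and $P_jx-x$ have inner product at most $-R/4$ with $(0,\operatorname{sgn}(r_k)\xi^k)$. Hence $\|U_jx-x\|\ge R/4$.

Now let $v^n\rightharpoonup v$ and $U_jv^n-v^n\to0$. If infinitely many $v^n$ lie outside the balls, then $v\in C_j$. Otherwise, for large $n$, we have $v^n\in\Omega_{k_n}$ with $k_n\to\infty$ and $j\notin D^{k_n}$. Then $x^{k_n}\rightharpoonup v$, and $v\in C_j$ by (d). $\square$

**Remark 4.1** Let $G_M(I)\ge N\ge1$. Then there are $c_k\in[0,2]$, $k\in I$, with

$$
\sum_{k\in I}a_M^kc_k=1,\qquad\sum_{k\in I}a_M^k(1-a_M^k)c_k^2\le1/N .
$$

If $a_M^k=1$ for some $k\in I$, take $c_k=1$ at one such step and $0$ elsewhere. Otherwise take $c_k=((1-a_M^k)G_M(I))^{-1}$.

The choice $M^k=M$, $d^k=c_kh$ for $k\in I$ will be called a *move by $h$ on $I$ using $M$*. It carries $y^k$ along a segment from a point $y$ to $y+h$. It contributes at most $\|h\|^2/N$ to (a) and at most $\max_{j\in M}\sigma_j(h)$ to (b).

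The last lemma supplies a path for a recurrent pattern. Following a curve that tends weakly to zero by ever finer steps is an idea from Hundal [20] and Kopecká and Paszkiewicz [21]. A Gaussian curve is also used in [22].

**Lemma 4.3** *Consider a recurrent pattern in which each set $M_n$ is repeated infinitely often. There is a sequence $y_0=0,\ y_1\ne0,\ y_2,\dots$ in a separable Hilbert space such that $y_l\rightharpoonup0$ and*

$$
\langle y_{n+1}-y_n,y_l\rangle\ge0\qquad\text{whenever } n\ge0,\ l\ge1,\ M_n\not\subseteq D_l. \tag{5}
$$

*Proof* We work in $L^2(\mathbb R)\oplus\ell_2$. Let $f_\tau$ be the normalized function $\xi\mapsto e^{-2(\xi-\tau)^2}$, so that $\langle f_\tau,f_{\tau'}\rangle=e^{-(\tau-\tau')^2}$. Put $\gamma_0:=0$ and

$$
\gamma_s:=\exp\Big(2\sum_{r=1}^sr^{-2}\Big)f_{1+1/2+\dots+1/s}\quad(s\ge1),\qquad v_s:=\gamma_{s+1}-\gamma_s .
$$

Then $\gamma_s\rightharpoonup0$, and the formula for the inner products gives

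$$
\langle v_s,\gamma_t\rangle>0\qquad\text{for }t\ge\max\{s,1\}. \tag{6}
$$

Let $\mathcal M$ be the family of the sets $M_n$, and let $q:=|\mathcal M|$. For each $l$ choose $M(l)\in\mathcal M$ with $M(l)\subseteq D_l$.

At stage $s\ge1$ we will have points $y_0=0,\dots,y_{n_s}=\gamma_s$ with these properties:

1. The inequalities (5) with $n<n_s$ and $l\le n_s$ hold strictly.
2. The $\ell_2$-components of $y_1,\dots,y_{n_s-1}$ form a basis of $\operatorname{span}\{e_1,\dots,e_{n_s-1}\}$, where $e_l$ are the unit vectors.
3. The first component of each increment is a positive multiple of some $v_r$ with $r<s$.

We start with $n_1=1$.

By property 2, for any $K>0$ there are vectors $z_M\in\operatorname{span}\{e_1,\dots,e_{n_s-1}\}$, $M\in\mathcal M$, such that for $1\le l<n_s$

$$
\langle z_M,y_l\rangle=\begin{cases}K,&M\ne M(l),\\-(q-1)K,&M=M(l).\end{cases}
$$

Their sum is zero. Put $h_M:=v_s/q+z_M$. Fix $K$ so large that $\langle h_M,y_l\rangle>0$ whenever $1\le l<n_s$ and $M\ne M(l)$. This covers all cases with $M\not\subseteq D_l$.

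Starting at $n_s$, take $N$ consecutive blocks of indices, in each of which $M_n$ runs through all of $\mathcal M$. Let $n_{s+1}$ be the first index after these blocks. For $n$ in a block, put

$$
y_{n+1}-y_n:=\frac{h_{M_n}}{N\kappa_n},
$$

where $\kappa_n$ is the number of times the set $M_n$ appears in that block. The increments of each block sum to $v_s/N$, so $y_{n_{s+1}}=\gamma_{s+1}$. Each new point has its first component in $[\gamma_s,\gamma_{s+1}]$, and its second component has norm at most $\sum_M\|z_M\|/N$.

By (6) and property 3, each $h_M$ and each old increment has a positive inner product with every point of the compact segment $[\gamma_s,\gamma_{s+1}]$. For large $N$, these inner products are therefore positive at every $y_l$ with $n_s\le l\le n_{s+1}$. This proves properties 1 and 3 at stage $s+1$. We also require $\sum_M\|z_M\|/N\le1/s$.

Finally, add $\varepsilon e_l$ to $y_l$ for $n_s\le l<n_{s+1}$. For sufficiently small $\varepsilon\in(0,1/s]$, the finitely many strict inequalities persist, and property 2 is restored.

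Each point is altered only once, so the final sequence satisfies (5). The points $y_l$ with $n_s\le l<n_{s+1}$ lie within $2/s$ of $[\gamma_s,\gamma_{s+1}]$. Hence $y_l\rightharpoonup0$. $\square$

## 5 Convergence Results

**Theorem 5.1** *Let $m\ge1$, $\mu_k>0$, $\omega_i^k\ge0$ and $\sum_{i=1}^m\omega_i^k=1$. The following statements are equivalent.*

(i) *The parameters are universal.*

(ii) *The property in Definition 3.1 holds for continuous operators on $\ell_2$.*

(iii) *Conditions (C1)–(C4) hold.*

The proof of sufficiency compares the norms of successive weak cluster points. This idea comes from the study of unrestricted products [16, 23], and the induction over sets of operators goes back to [15].

*Proof* The implication (i) ⇒ (ii) is trivial.

**(iii) ⇒ (i).** Put $C_i:=\operatorname{Fix}U_i$. After a translation we may assume that $0\in\bigcap_iC_i$. Let $W$ be the set of weak cluster points of the bounded sequence $\{x^k\}$. Choose a metric $\varrho$ that induces the weak topology on the closed convex hull of this sequence. Then $W$ and the sets $W\cap C_i$ are $\varrho$-compact. For $p\in\mathcal H$, write $D(p):=\{i\in L:p\notin C_i\}$.

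*Step 1: Passing to limits.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence $t=(t_n)$ of integers tending to infinity along $\mathcal U$. Times are identified and ordered modulo $\mathcal U$, so their order is linear. Let $y(t)\in W$ be the weak limit of $x^{t_n}$ along $\mathcal U$.

For $s\le t$, let $G_D(s,t)$ and $B_i(s,t)$ be the limits of $G_D([s_n,t_n))$ and $B_i([s_n,t_n))$ along $\mathcal U$. They are additive over adjacent intervals. Lemma 4.1 yields

$$
G_{D(p)}(s,t)<\infty\ \Longrightarrow\ \langle y(t)-y(s),p\rangle\ge0, \tag{7}
$$

$$
B_i(s,t)>0\ \Longrightarrow\ y(r)\in C_i\ \text{ for some time } r\in[s,t). \tag{8}
$$

For (8), let $r_n$ minimize $\|U_ix^k-x^k\|$ over $[s_n,t_n)$. These minima tend to zero along $\mathcal U$, and the DC principle applies to a suitable subsequence. Applying (7) to every $p$, we also get

$$
y(s)\ne y(t)\ \Longrightarrow\ G_L(s,t)=\infty. \tag{9}
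$$

If $W$ is a singleton, then (C2) and (8) show that its point lies in every $C_i$, and we are done. Suppose therefore that $3\rho_0:=\operatorname{diam}_\varrho W>0$. For each $y\in W$, infinitely many $k$ then satisfy $\varrho(x^k,y)>\rho_0$.

*Step 2: Use of (C3).* We claim that every time $s$ is preceded by a time $s^-$ with

$$
G_L(s^-,s)=\infty,\qquad B_i(s^-,s)=0\quad(i\in D(y(s))). \tag{10}
$$

Choose $\rho\in(0,\rho_0]$ such that the closed $\rho$-ball about $y(s)$ misses $W\cap C_i$ for all $i\in D(y(s))$. Let $s_n^-$ be the last $k<s_n$ with $\varrho(x^k,y(s))>\rho$. Then $y(s^-)\ne y(s)$, and (9) gives the first assertion.

For $i\in D(y(s))$, implication (8) gives $B_i(s^-+1,s)=0$. It remains to treat one step. If $G_L(s^-,s^-+1)=\infty$, then $a_0^{s_n^-}\to0$ along $\mathcal U$, so $B_i(s^-,s^-+1)=0$. Otherwise $y(s^-)=y(s^-+1)\notin C_i$, and (8) gives the same conclusion. This proves (10).

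Consequently, for nonempty $D$,

$$
D\subseteq D(y(r))\ \text{ for all } r\in[s,t)\ \Longrightarrow\ G_D(s,t)<\infty. \tag{11}
$$

Indeed, if $G_D(s,t)=\infty$, then by (8) and (10) the intervals $[s_n^-,s_n)$ and $[s_n,t_n)$ show that $(L,D,D)$ occurs.

*Step 3: An induction.* Write $y\preceq y'$ if $y=y'$ or $\|y\|<\|y'\|$. This is a partial order. If $\langle y'-y,y\rangle\ge0$, then $\|y'\|^2\ge\|y\|^2+\|y'-y\|^2$, and so $y\preceq y'$.

Let $\mathcal E$ be a family of nonempty subsets of $L$ that is closed under taking supersets. Call $s\le t$ an *$\mathcal E$-pair* if $G_D(s,t)<\infty$ for all $D\notin\mathcal E$.

**Claim.** *If $t^1\le t^2\le\cdots$ and all consecutive pairs are $\mathcal E$-pairs, then $y(t^1)\preceq y(t^2)\preceq\cdots$, and $y(t^q)$ converges in norm.*

We use induction on $|\mathcal E|$; the argument also covers $\mathcal E=\emptyset$. For $D\in\mathcal E$, the family $\mathcal E_D:=\{D'\in\mathcal E:D'\not\subseteq D\}$ is smaller and is closed under taking supersets. An $\mathcal E$-pair with $G_D(s,t)<\infty$ is an $\mathcal E_D$-pair.

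Let $\Gamma$ be the union of the time intervals $[t^1,t^q]$. Call $p\in W$ an *anchor* if $D(p)\notin\mathcal E$. By (7), every anchor $p$ satisfies

$$
\langle y(t)-y(s),p\rangle\ge0\qquad(s\le t\text{ in }\Gamma). \tag{12}
$$

Define

$$
\varphi(y):=\max_{D\in\mathcal E}\ \min_{i\in D}\ \varrho(y,W\cap C_i),
$$

where the distance to the empty set is 1 and the empty maximum is 0. This function is $\varrho$-continuous on $W$ and vanishes exactly at the anchors.

Given $s\in\Gamma$, we construct times $s=s^1<s^2<\cdots$ and write $y_l:=y(s^l)$. We stop if $s^l\notin\Gamma$ or if $y_l$ is an anchor. Otherwise let $D_l$ attain the maximum in $\varphi(y_l)$, put $\rho_l:=\min\{\varphi(y_l)/2,\rho_0\}$, and let $s_n^{l+1}$ be the first $k>s_n^l$ with $\varrho(x^k,y_l)>\rho_l$.

Then $\varrho(y_{l+1},y_l)\ge\rho_l$, and $D_l\subseteq D(y(r))$ for $r\in[s^l,s^{l+1})$. By (8) and (11),

$$
B_i(s^l,s^{l+1})=0\quad(i\in D_l),\qquad G_{D_l}(s^l,s^{l+1})<\infty. \tag{13}
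$$

The induction hypothesis for $\mathcal E_{D_l}$ gives

$$
y_l\preceq y(t)\qquad(t\in\Gamma\cap[s^l,s^{l+1}]). \tag{14}
$$

Suppose that the construction never stops. We show that

$$
\text{some } D\in\mathcal E \text{ satisfies } G_D(s^l,s^{l+1})<\infty \text{ for all large } l. \tag{15}
$$

If not, then in view of (9) we can choose sets $E_l$ with $G_{E_l}(s^l,s^{l+1})=\infty$ such that every member of $\mathcal E$ equals $E_l$ for infinitely many $l$. Put $r^l:=\max\{s^l,(s^{l+1})^-\}$. By (9), (10) and (13),

$$
G_L(r^l,s^{l+1})=\infty,\qquad B_i(r^l,s^{l+2})=0\quad(i\in D_{l+1}).
$$

If $G_{E_l}(r^l,s^{l+1})=\infty$, select the interval $[r^l,s^{l+1})$ and label it $E_l$. Otherwise select $[s^l,r^l)$ with label $E_l$ and $[r^l,s^{l+1})$ with label $L$. List the labels in their order. Between two consecutive labels insert $D_l$, where $[s^l,s^{l+1})$ contains the later of the two intervals. The resulting pattern is recurrent, and the selected intervals show that it occurs. This contradicts (C4) and proves (15).

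By (15) and the induction hypothesis, $y_l$ converges in norm to some $p\in W$. By (14), $y_1\preceq p$. Since $\rho_l\le\varrho(y_{l+1},y_l)\to0$, we have $\varphi(p)=0$, so $p$ is an anchor.

Thus, for each $s\in\Gamma$, one of the following alternatives holds.

- **(A)** The intervals $[s^l,s^{l+1})$ cover all $t\in\Gamma$ with $t\ge s$. Moreover, for some $D\in\mathcal E$, all ordered pairs in a final segment of $\Gamma$ are $\mathcal E_D$-pairs.
- **(B)** There are an anchor $p$ and $t'\in\Gamma$ such that $y(s)\preceq p$, and $\langle y(t)-p,p\rangle\ge0$ for all $t\in\Gamma$ with $t\ge t'$.

Indeed, (A) holds by (13) if the construction leaves $\Gamma$. It holds by (15) if the construction is infinite and has no upper bound in $\Gamma$. If the construction stops at an anchor at a time in $\Gamma$, then (B) follows from (12) and (14). If it is infinite and bounded by $t'\in\Gamma$, then (B) follows by applying (12) to $s^l\le t$ and letting $l\to\infty$.

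For an $\mathcal E$-pair $s\le t$, apply these alternatives to the sequence $s,t,t,\dots$. Alternative (A) gives $y(s)\preceq y(t)$ by (14), and (B) gives $y(s)\preceq p\preceq y(t)$. This proves the monotonicity in the Claim.

Now let $\lambda:=\lim_q\|y(t^q)\|$. If (A) holds for some $s=t^q$, convergence follows from the induction hypothesis. Otherwise (B) provides, for every $q$, a point $p_q$ such that for all large $q'$

$$
\|y(t^{q'})-p_q\|^2\le\|y(t^{q'})\|^2-\|p_q\|^2\le\lambda^2-\|y(t^q)\|^2 .
$$

So $\{y(t^q)\}$ is a Cauchy sequence, and the Claim is proved.

*Step 4: Conclusion.* Let $\mathcal E$ consist of all nonempty subsets of $L$. The Claim gives $y(s)\preceq y(t)$ whenever $s\le t$. Any two points of $W$ can be written as $y(s)$ and $y(t)$ with $s<t$, in either order. They must therefore coincide, contrary to $\rho_0>0$.

**(ii) ⇒ (iii).** We give a counterexample whenever one of the conditions fails.

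*Failure of (C1).* Let $\|x^0\|=1$ and $x^{k+1}:=(1-\mu_k(1-\lambda_k))x^k$. Choose $\lambda_k\in(-1,1)$ close to $-1$ if $\mu_k>1$, and close to $1$ otherwise. We can do this so that the norms $\|x^k\|$ are distinct and

$$
\|x^{k+1}\|\ge(1-2^{-k-1})\max\{1,2\mu_k-1\}\|x^k\| .
$$

Then $\|x^k\|\to\infty$. Choose a continuous function $\lambda:[0,\infty)\to(-1,1)$ with $\lambda(\|x^k\|)=\lambda_k$, and put $U_jx:=\lambda(\|x\|)x$ for all $j$. These operators are continuous and QNE, and their only fixed point is $0$. They satisfy the DC principle because $1-\lambda$ is bounded away from zero on bounded sets. The orbit $\{x^k\}$ is unbounded.

*Reduction to $\mu_k\le1$.* Assume (C1) from now on. Conditions (C2)–(C4) depend on $\mu_k$ only through $\nu_k$. Suppose that we have a counterexample for the parameters $\nu_k$ in which $\|x^k\|$ is strictly decreasing. Since $\nu_k/\mu_k\to1$, there is a continuous function $\beta:[0,\infty)\to(0,1]$ with $\inf\beta>0$ and $\beta(\|x^k\|)=\nu_k/\mu_k$. The operators $x\mapsto x+\beta(\|x\|)(U_jx-x)$ are continuous and QNE, have the same fixed points as $U_j$, and satisfy the DC principle. With the parameters $\mu_k$ they generate the same orbit.

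We may therefore assume that $\mu_k\le1$. All orbits below have strictly decreasing norms.

*Failure of (C2) for an index $i$.* If $\sum_k\mu_k<\infty$, take $U_j=\frac12\mathrm{Id}$ and $x^0\ne0$. The limit of the orbit is not $0$.

Otherwise apply Lemma 4.2 with $\mathcal H_0=\mathbb R$, $C_i=\{0\}$, $C_j=[0,1]$ for $j\ne i$, $y^k=1$, $d^k=0$, $M^k=\emptyset$ and $D^k=\{i\}$. The weak limit $(1,0)$ is not fixed by $U_i$.

Assume (C2) from now on. In the next two constructions, $M^k=\emptyset$, $d^k=0$ and $D^k=\emptyset$ unless specified otherwise, and $y^0=0$.

*Failure of (C3).* Let $(L,D,D)$ occur. Take $\mathcal H_0=\mathbb R$, $C_j=\{0\}$ for $j\in D$, and $C_j=[0,1]$ for $j\notin D$. For $n=1,2,\dots$, choose intervals $I_0<I_1$ as in Definition 3.2, with $N\ge2^n$ and beyond all intervals used before. Move by $1$ on $I_0$ using $L$, move by $-1$ on $I_1$ using $D$, and put $D^k=D$ on $J_1$.The sums (a) and (c) converge, the sum (b) is zero, and $y^k\in C_j$ whenever $j\notin D^k$. Lemma 4.2 gives an orbit with the weak cluster points $(0,0)$ and $(1,0)$.

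*Failure of (C4).* After deleting an initial part of the pattern, we may apply Lemma 4.3. Let $\mathcal H_0$ be the closed span of the $y_l$, and put

$$
C_j:=\overline{\operatorname{conv}}\big(\{0\}\cup\{y_l:l\geq1,\ j\notin D_l\}\big).
$$

By (5),

$$
\sigma_j(y_{l+1}-y_l)=0\qquad(j\in M_l). \tag{16}
$$

The convex cone generated by the increments $y_{l+1}-y_l$ is dense in $\mathcal H_0$. Otherwise some nonzero $p\in\mathcal H_0$ would make $\langle y_l,p\rangle$ nondecreasing. This sequence starts at $0$ and tends to $0$, so $p$ would be orthogonal to every $y_l$, which is impossible.

For $n=1,2,\dots$, we let $y^k$ travel from $0$ to $y_n$ and back.

For the outward trip, take intervals $I_0<\dots<I_n$ as in Definition 3.2, with $N\ge n2^n$ and beyond all intervals used before. For $0\le l<n$, move by $y_{l+1}-y_l$ on $I_l$ using $M_l$. For $\min I_0\le k\le\max I_{n-1}$, let $D^k$ be the union of the sets $D_l$ with $k\in J_l$. By convexity, $y^k\in C_j$ for $j\notin D^k$ throughout this trip. The trip contributes $O(2^{-n})$ to (a) and (c), and nothing to (b), by (16).

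For the return, density and (16) give a finite decomposition $-y_n=h_1+\dots+h_r$ and indices $j_1,\dots,j_r$ with $\sum_u\sigma_{j_u}(h_u)\le2^{-n}$. Here all but one of the $h_u$ are nonnegative multiples of increments, and the remaining one is small. Choose an integer $Q\geq1$ with $\sum_u\|h_u\|/Q\le1/n$. Move successively by $h_1/Q,\dots,h_r/Q$, using $\{j_1\},\dots,\{j_r\}$, and perform this cycle $Q$ times.

By (C2), $\sum_ka_j^k=\infty$ for every $j$. The intervals for these moves can thus be made so long that their total contribution to (a) is at most $2^{-n}$. Their contribution to (b) is also at most $2^{-n}$.

During the return, $y^k$ stays within $1/n$ of the segment $[0,y_n]$. Since $y_n\rightharpoonup0$, the returns produce only the weak cluster point $0$. Hence (d) holds as well. The sequences $y^k$ and $d^k$ are bounded, so Lemma 4.2 gives an orbit with the distinct weak cluster points $(0,0)$ and $(y_1,0)$. $\square$

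We now turn to the SCFPP. Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Let $U_1,\dots,U_p$ on $\mathcal H_1$ and $T_1,\dots,T_r$ on $\mathcal H_2$ be QNE and satisfy the DC principle. Suppose that

$$
F:=\bigcap_{i=1}^p\operatorname{Fix}U_i\ \cap\ \bigcap_{j=1}^rA^{-1}(\operatorname{Fix}T_j)\ne\emptyset .
$$

With parameters as in (2) and $m=p+r$, consider the method

$$
x^{k+1}=x^k+\mu_k\Big(\sum_{i=1}^p\omega_i^k(U_ix^k-x^k)+\sum_{j=1}^r\frac{\omega_{p+j}^k}{\|A\|^2}A^*(T_jAx^k-Ax^k)\Big). \tag{17}
$$

**Corollary 5.1** *Method (17) converges weakly to a point of $F$, for all problems of this form and all starting points, if and only if (C1)–(C4) hold.*

*Proof* By Lemma 2.1, (17) is an instance of (2) with common fixed point set $F$. Conversely, the choice $A=\mathrm{Id}$ gives every instance of (2). $\square$

## 6 Examples

In this section $\mu_k\le1$, so (C1) holds. By Corollary 5.1, each conclusion also applies to (17).

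**Example 6.1** (unrelaxed steps) Let $\mu_k\in[\varepsilon,1]$, and let all positive weights be at least $\delta>0$. Call a step *regular* if $\mu_k\le1-\varepsilon$. Suppose that every index has positive weight at a regular step within any $s$ consecutive steps, and also at a regular step between any two irregular steps. Then the parameters are universal.

Condition (C2) is clear. An interval with $G_L(I)>s/\varepsilon$ has at least $s$ elements or contains an irregular step. For large $N$, the intervals in Definition 3.2 would therefore satisfy $B_i(J_1)\ge\varepsilon\delta$ for every $i$. So no pattern occurs. The case without irregular steps is [4, Theorem 5.1 and Corollary 5.1].

**Example 6.2** (simultaneous methods) Let $\omega_i^k\ge\delta>0$ for all $i$ and $k$; this includes $m=1$. Put $c_k:=\mu_k(1-\mu_k)$. The parameters are universal if and only if $\sum_kc_k=\infty$ and there are $k_0$ and $\eta>0$ such that

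$$
c_k+\dots+c_l\ge\eta\qquad\text{whenever } k_0\le k<l\ \text{ and }\ \mu_k,\mu_l\ge\tfrac12. \tag{18}
$$

Indeed, $\delta c_k\le b_i^k\le2c_k$, which settles (C2). If (18) fails, there are arbitrarily late pairs $k<l$ with $\mu_k,\mu_l\to1$ and $B_i([k,l])\to0$. Then $(L,L,L)$ occurs.

Conversely, an interval on which $\mu_k<1/2$ satisfies $G_L(I)\le4\sum_{k\in I}c_k$. If any pattern occurs, then for large $N$ both $I_0$ and $I_1$ contain a step with $\mu_k\ge1/2$. Hence (18) fails.

In particular, the periodic sequence $1,\frac12,1,\frac12,\dots$ is universal. The sequences $1,1,\frac12,1,1,\frac12,\dots$ and $\mu_k=1-1/(k+2)$ are not, although both satisfy $\sum_kc_k=\infty$.

**Example 6.3** (vanishing weights and relaxations) Let $\mu_k\le1-\varepsilon$. Assume that either $m=2$, or there is $K$ with $\omega_{i+1}^k\le K\omega_i^k$ for all $i<m$ and all $k$. Then the parameters are universal if and only if

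$$
\sum_k\mu_k\omega_i^k=\infty\qquad(i\in L). \tag{19}
$$

Since $\varepsilon a_i^k\le b_i^k\le a_i^k$, condition (19) is equivalent to (C2). Also $G_M(I)\le\varepsilon^{-2}\sum_{i\in M}B_i(I)$. This gives (C3), and shows that every infinite pattern that occurs satisfies $M_l\not\subseteq D_l\cup D_{l+1}$ for $l\ge1$.

If $m=2$, all $D_l$ must then be the same singleton, and it contains no $M_n$ with $n\ge1$. In the second case the same estimates give $\min M_l<\min D_l$ for $l\ge1$. A set $D_l$ with the largest minimum therefore contains no $M_n$ with $n\ge1$. In both cases (C4) holds.

For instance, one may take $\mu_k=1/2$ and weights proportional to $(k+1)^{-\theta_i}$, where $0=\theta_1\le\dots\le\theta_m\le1$.

**Example 6.4** (failure of (C4) alone) Let $m=2$, and repeat the following four steps, each of which uses one operator:

$$
(U_1,\ \mu=1),\quad(U_2,\ \mu=\tfrac12),\quad(U_2,\ \mu=1),\quad(U_1,\ \mu=\tfrac12).
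$$

Condition (C2) holds. An interval on which some $B_i$ is less than $1/2$ has at most three elements. Each unrelaxed step after the first is immediately preceded by a relaxed step with the same operator. These two facts give (C3).

However, taking the successive unrelaxed steps as the intervals $I_l$, we see that the recurrent pattern

$$
(\{1\},\{1\},\{2\},\{2\},\{1\},\{1\},\dots)
$$

occurs. So this periodic scheme is not universal.

## 7 Conclusions

Conditions (C1)–(C4) describe exactly the positive relaxation parameters and convex weights for which the block-iterative method converges weakly to a solution for all finite consistent families of QNE operators satisfying the DC principle. The same conditions are exact for the corresponding $CQ$-type method.

The operators in our counterexamples are continuous, but they are not in general nonexpansive. For nonexpansive operators the conditions remain sufficient, and Example 6.2 together with [14] shows that they are no longer necessary. We have not determined the exact conditions for that smaller class.
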